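# Technical Note—Taking Degenerate Pivots First Can Be Exponential for Every Entering Rule: The Assignment Problem with Lexicographic Tie-Breaking

Claude

*Autonomous unpublished manuscript*

Hung's simplex method for the $n\times n$ assignment problem exhausts the degenerate pivots at an extreme point before leaving it, and needs at most $(n-1)^2$ of them. Its leaving rule is the lexicographic rule for a special order of the starting basic variables. We show that this order is essential. There are problems with $O(n)$-bit integer costs, an alternating path starting basis, and an order of its variables, for which the lexicographic rule needs $2^{\Omega(n)}$ pivots to exhaust the degenerate pivots at the first extreme point, however the entering variables are chosen. When the order is part of the input, finding a lexicographically feasible basis that admits no degenerate pivot at a given extreme point is PLS-complete.

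---

THE METHOD of Hung [1983] makes degenerate pivots until it reaches a "degenerate-pivot-free" basis, one at which every variable with negative reduced cost leads to a new extreme point. The strategy makes sense for any linear program and any rule that prevents cycling. Hung uses the leaving rule of Barr et al. [1977] and Cunningham [1976], which is a special case of the lexicographic rule of Charnes [1952] and Dantzig et al. [1955] (see Orlin [1985]). We ask whether the strategy remains polynomial, for some entering rule, under the lexicographic rule in general. It does not, even on the assignment problem. Reordering the variables of one starting basis raises the number of degenerate pivots from at most $(n-1)^2$ under Hung's entering rule to $2^{\Omega(n)}$ under every entering rule.

Known results point the other way. Cunningham [1979] gave entering rules that prevent stalling in networks, and Akgül [1993] solves the assignment problem in $O(n^2)$ pivots. Kukharenko and Sanità [2026] show that any nonoptimal extreme point of a linear program can be left after linearly many degenerate pivots, and Sanità [2026] obtains polynomial pivot sequences on all 0/1 polytopes. The superpolynomial network examples known to us each defeat particular entering rules (Zadeh [1973], Cunningham [1979], Friedmann et al. [2014]), and the hardness theorem of Fearnley and Savani [2015] likewise concerns one rule. Indeed, no network example defeats all entering rules under lexicographic tie-breaking, since the polynomial rule of Orlin [1997] applies to the perturbed problem. Our bound therefore measures the price of insisting on degenerate pivots first.

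We also show that the difficulty is not confined to pivoting: finding such a basis by any means is complete for the class PLS of local search problems (Johnson et al. [1988]). With one side variable added, the search is PLS-hard even if no lexicographic condition is imposed.

The construction borrows three ideas. Paths that avoid forbidden pairs go back to Gabow et al. [1976]. Negative edges usable in either direction are a known source of hardness (Arkin and Papadimitriou [1985]). Copies of a gadget that pass a solution to one another are standard in PLS reductions (Krentel [1990], Schäffer and Yannakakis [1991]). What is new is the use of the lower-order terms of the perturbation to read one path of the basis, amplify the reading, and prepare the next path.

## 1. THE ASSIGNMENT PROBLEM AND THE LEXICOGRAPHIC RULE

We minimize $\sum c_{ij}x_{ij}$ over the nonnegative $n\times n$ matrices whose rows and columns sum to one. The costs are integers and all pairs $(i,j)$ are present. Every pivot considered has an entering variable with negative reduced cost. We work at one extreme point $x^0$, which we take to be the identity matrix, and we normalize $c_{ii}=0$.

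Regard $(i,j)$, $i\ne j$, as an arc of length $c_{ij}$ in the complete digraph on $\{1,\dots,n\}$. A basis for $x^0$ consists of the diagonal and a spanning tree $T$, whose arcs may point either way. Define potentials by $\pi(j)-\pi(i)=c_{ij}$ for $(i,j)\in T$. The reduced costs are $\bar c_{ij}=c_{ij}+\pi(i)-\pi(j)$. The length $c(R)$ of a path or cycle $R$ counts backward arcs negatively.

An entering arc $e$ closes a cycle in $T$, which we orient along $e$ and which has length $\bar c_e$. The pivot is degenerate exactly when this cycle has a backward arc. Thus $T$ is "degenerate-pivot-free" when every arc with negative reduced cost closes a directed cycle. The "alternating path" (A-P) bases are the trees whose arcs all point toward a root.

The lexicographic rule starts from a tree $T_0$ with its arcs in some order $e_1,\dots,e_{n-1}$. It perturbs the right-hand side so that $e_k$ has value $\varepsilon^k$ in $T_0$, for a small $\varepsilon>0$. (Perturbing the diagonal variables as well does not affect what follows.) Subtract the equation of destination $i$ from that of origin $i$. This shows that the off-diagonal variables form a flow that carries $\varepsilon^k$ from the tail of $e_k$ to its head, for each $k$.

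Let $P_k$ be the path in $T$ from the tail of $e_k$ to its head. Every arc of $T$ lies on some $P_k$. So $T$ is feasible for the perturbed problem, or "lexicographically feasible," exactly when the following holds.

**(L)** *Each arc of $T$ is traversed forward by the first of $P_1,P_2,\dots$ that contains it.*

In a degenerate pivot, the backward arc of least perturbed value leaves, and (L) is preserved. The paths that change are those containing the leaving arc. By (L), the first of them changes by the addition of the pivot cycle. Hence:

**(M)** *In a degenerate pivot, the first path $P_k$ that changes becomes strictly shorter.*

Suppose that $T_0$ is an A-P basis and that each arc is listed after the arcs between it and the root. Then every node except the root has positive net supply, so (L) says that $T$ is an A-P basis. This is Hung's setting. His Theorem 1 states that his modified row most negative rule then reaches a degenerate-pivot-free basis within $(n-1)^2$ pivots.

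## 2. THE CONSTRUCTION

A "local iteration" acts on states $\xi\in\{0,1\}^m$. Each index $i$ has a window $W_i\subseteq\{1,\dots,m\}$ with $i\in W_i$ and $|W_i|\le 26$. It also has a bit $F_i(\xi)$ and a nonnegative integer $\phi_i(\xi)$, both depending only on $\xi|W_i$. Put $F=(F_1,\dots,F_m)$ and $\phi=\sum_i\phi_i$. A state is "terminal" if $\phi(F(\xi))\ge\phi(\xi)$.

We build an assignment problem in which $P_1$ encodes a state. Conflicts between paths will allow a pivot to move this state by only one step of $F$. The later paths $P_k$ will guarantee that a degenerate pivot exists until the state is terminal. Let

$$G=9+9\sum_i\max\phi_i,\qquad h=\lceil\log_2(51G)\rceil .$$

A "switch of weight $w$" is a pair of opposite arcs $(u,v)$ and $(v,u)$, each of length $-w$. It is "set from $u$ to $v$" if $(u,v)\in T$, in which case $\pi(u)-\pi(v)=w$.

**The gate.** Take nodes $s,t,g_1,g_2,\sigma_0$. The arc $(s,t)$ has length $5G$. The "gate" consists of a switch $\{t,g_1\}$ of weight $2G$ and a switch $\{g_1,g_2\}$ of weight $G$. The arcs $(\sigma_0,t)$ and $(\sigma_0,g_2)$ have length zero.

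**The tracks.** Three tracks, numbered modulo 3, start at $s$ and share no nodes except $s,g_1,g_2$. We first describe them by directed "links," which will then be replaced by paths. Each track consists of the following parts, in series.

1. One clock link.
2. For $i=1,\dots,m$, a window link $(i,\omega)$ of length $9\phi_i(\omega)$ for every $\omega\in\{0,1\}^{W_i}$, and two output links $O_{i,0},O_{i,1}$. The window links have a common tail, and $(i,\omega)$ ends at the tail of $O_{i,F_i(\omega)}$. The two output links have a common head.
3. For $j=m,\dots,1$, two parallel input links $I_{j,0},I_{j,1}$. The last pair is exceptional: $I_{1,0}$ ends at $g_1$ and has length $2G$, while $I_{1,1}$ ends at $g_2$ and has length $3G$.

All other links have length zero. Links "conflict" in two ways.

- Within a track, $(i,\omega)$ and $I_{j,b}$ have a "minor" conflict if $j\in W_i$ and $\omega_j\ne b$.
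- The link $O_{j,b}$ of track $p$ and the link $I_{j,1-b}$ of track $p+1$ have a "major" conflict.

Every conflict receives its own switch, of weight $10G$ if minor and $60G$ if major. One of the two links crosses the switch in each direction. Every clock link crosses its own switch of weight 4, from a node $y_0$ to a node $z_0$.

A "crossing" of a switch of weight $w$ from $u$ to $v$ is a path $a,u,v,a'$ in which $(a,u)$ and $(v,a')$ have length $w/2$. It has length zero. Replace each link by its crossings in series, through new intermediate nodes, followed by one arc that has the length of the link. These intermediate nodes, the ends of the links, and $t$ are called "junctions."

A path through track $p$ that has no two conflicting links is determined by a state $\xi$. It uses the links $I_{j,\xi_j}$, $(i,\xi|W_i)$ and $O_{i,F_i(\xi)}$. Continued through the gate to $t$, it is called the "route" $R_p(\xi)$. Its length is $9\phi(\xi)\le G-9$.

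**The clocks.** Extend the switch of each clock link to a chain of switches on nodes $y_h,\dots,y_0,z_0,\dots,z_h$. For $\ell\ge1$, the switches $\{y_\ell,y_{\ell-1}\}$ and $\{z_{\ell-1},z_\ell\}$ have weight $2^{\ell-1}$. The total weight between $y_\ell$ and $z_\ell$ is $2^{\ell+1}+2$. This chain is the "clock" of the track.

**The probes.** A "probe" on two pairs of nodes $Y$ and $Z$ consists of new nodes $\sigma,\tau$, with arcs of length zero from $\sigma$ to $Y$ and from $Z$ to $\tau$. Its "reference arc" is $(\sigma,\tau)$. Each clock has a probe with $Y=Z=\{y_\ell,z_\ell\}$ for each $\ell=1,\dots,h$.

A "control" is a chain of switches with ends $y$ and $z$. It is "on" if all its switches are set from $y$ toward $z$, and "off" if all are set the other way. Each clock is a control, with $(y,z)=(y_h,z_h)$. So is the major switch on each link $I_{j,0}$, with $(y,z)$ the direction in which $O_{j,1}$ crosses it.

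Every conflict switch is assigned a control, and one of its two links is "favored" when that control is on. The other link is favored when the control is off.

| Conflict switch | Control | Favored when on |
|---|---|---|
| Major, involving track 2 | Clock of track 1 | The link of track 2 |
| Major, between tracks 0 and 1 | Clock of track 2 | The link of track 0 |
| Minor, on $I_{j,1}$ | Major switch on $I_{j,0}$ of the same track | The input link |
| Minor, on $I_{j,0}$ | Major switch on $I_{j,0}$ of the same track | The window link |

Name the nodes of the switch so that the link favored when the control is off crosses it from $u$ to $v$. Give the switch a probe with $Y=\{y,u\}$ and $Z=\{z,v\}$.

**The remaining arcs.** Each arc between two junctions that has no length yet gets length $10G$. Let $M$ be twice the sum of the absolute values of all lengths defined so far. Every remaining arc gets length $M$. Arcs of these two kinds are called "extra."

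**The starting basis.** List the arcs of $T_0$ in this order:

1. $e_1=(s,t)$, $e_2=(t,g_1)$, $e_3=(\sigma_0,t)$, $e_4=(g_1,g_2)$.
2. For each clock, $(z_0,y_0)$ and then the reference arcs of its probes for $\ell=1,\dots,h$.
3. For each major switch, the reference arc of its probe and then $(v,u)$.
4. The same for each minor switch.
5. An arc to $g_2$ from every other node that has no outgoing arc in the list so far.

The arcs in groups 2–4 share no nodes with one another or with group 1. So $T_0$ is an A-P basis with root $g_2$. The problem has $n=O(m+\log G)$, and its costs are $O(n^2G)$ in absolute value.

## 3. THE LOWER BOUNDS

We begin with the directed paths. A "turn" enters a node of a conflict switch from a junction and leaves at once for a junction. Its length is the weight of the switch.

**LEMMA 1.**

(a) *Let $R$ be a simple directed path between two junctions, or a simple directed cycle through a junction. If $c(R)<7G$, then $R$ has no extra arc and no turn. It consists of crossings and final arcs of links, gate arcs, and possibly $e_1$.*

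(b) *Every simple directed cycle of negative length is a switch.*

(c) *Every simple directed path from $s$ to $t$ of length less than $7G$ is $e_1$ or a route.*

*Proof.* An arc of length $M$ would make $R$ too long. Without such arcs, $R$ cannot pass through $\sigma_0$, a probe node, or a clock node $y_\ell$ or $z_\ell$ with $\ell\ge1$. Cutting $R$ at its junctions therefore leaves crossings, turns and single arcs. Only gate arcs have negative length among these. Unless $R$ is itself a gate switch, they contribute at least $-3G$. A turn or an extra arc contributes at least $10G$. This proves (a).

Such an $R$ follows links forward, and after reaching $t$, $g_1$ or $g_2$ it can use only gate arcs. The links form no directed cycle, so a negative cycle through a junction is a gate switch. A negative cycle through no junction uses only switch arcs. The switches, regarded as undirected edges, form a forest, and (b) follows. A simple path cannot cross a switch twice, which gives (c). ∎

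The next lemma describes every basis at which the degenerate pivots can stop, whether or not it is reachable from $T_0$.

**LEMMA 2.** *If $T$ is lexicographically feasible and degenerate-pivot-free, then $P_1$ is a route $R_p(\xi)$ and $\xi$ is terminal.*

*Proof. Step 1 (potentials).* Set $\pi(s)=0$. By Lemma 1(b), an arc with negative reduced cost belongs to a switch whose other arc is in $T$. The two reduced costs of a switch of weight $w$ sum to $-2w$. So every switch is set, its nonbasic arc has reduced cost $-2w$, and all other reduced costs are nonnegative. In particular,

$$\pi(j)-\pi(i)\le|c_{ij}|\le M\quad\text{for all } i\ne j,$$

and $|\pi|\le10G$ at all junctions.

Let a conflict switch of weight $w$ be set from $u'$ to $v'$. Its crossing in that direction gives $\pi(u')\le10G+w/2$ and $\pi(v')\ge-10G-w/2$. Since $\pi(u')-\pi(v')=w$, these potentials are within $10G$ of $w/2$ and $-w/2$, respectively. Thus $|\pi|\le15G$ on minor switches. The two ends of a major switch have potentials of opposite signs, with $20G\le|\pi|\le40G$.

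For a clock, $\pi(y_0)\le10G+2$, $\pi(z_0)\ge-10G-2$, and the two differ by 4. Their mean $\mu$ therefore satisfies $|\mu|\le10G+4$.

*Step 2 (probes).* Let $e_k=(\sigma,\tau)$ be a reference arc, and suppose that no earlier path contains $\sigma$ or $\tau$. Suppose also that $\pi$ has a unique maximum on $Y$ at $y^*$ and a unique minimum on $Z$ at $z^*$. We claim that $P_k$ begins with $(\sigma,y^*)$ and ends with $(z^*,\tau)$.

By (L), the last arc of $P_k$ is a tree arc $(\nu,\tau)$. If $z'$ is the other node of $Z$, then

$$\pi(\tau)\le\pi(z^*)<\pi(z')\le\pi(\nu)+M.$$

So $c_{\nu\tau}<M$, which forces $\nu\in Z$. Then $\pi(\nu)=\pi(\tau)\le\pi(z^*)$, so $\nu=z^*$. The first arc is treated symmetrically, and that argument also applies to $\sigma_0$ with $Y=\{t,g_2\}$.

We now determine the paths in order. Each will avoid the nodes of later probes, as the claim requires. Since all switches are set, the tree path between two nodes of a chain of switches is the chain itself. By (L), each switch is set in the direction of the first path that contains it.

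*Step 3 (the gate).* The path $P_1$ is directed and has length $\pi(t)\le5G$. So it is $e_1$ or a route. The paths $P_2$ and $P_4$ are the two gate switches.

If $P_1=e_1$, then $P_2$ sets its switch from $t$ to $g_1$. Hence $\pi(g_2)\le\pi(t)-G$, and $P_3=e_3$.

If $P_1$ is a route, then $(g_1,t)\in T$, so $\pi(g_2)\ge\pi(t)+G$. Hence $P_3$ is $\sigma_0,g_2,g_1,t$, and both gate switches are set toward $t$.

*Step 4 (the clocks).* If $P_1$ uses a track, it sets the middle switch of that track's clock from $y_0$ to $z_0$. Otherwise the path belonging to the listed arc $(z_0,y_0)$ sets it the other way.

Suppose that all switches between $y_{\ell-1}$ and $z_{\ell-1}$ are set in one direction. The potentials of these two nodes differ by $2^\ell+2$, and the next two switches have total weight $2^\ell$. So $\pi(y_\ell)-\pi(z_\ell)$ has the same sign as $\pi(y_{\ell-1})-\pi(z_{\ell-1})$. By Step 2, the path of probe $\ell$ runs along the chain from the higher end to the lower, and it sets the two new switches in the same direction.

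By induction, a clock is on if $P_1$ uses its track and off otherwise. Its ends have potentials $\mu\pm(2^h+1)$. These have opposite signs and exceed $40G$ in absolute value.

*Step 5 (the conflict switches).* Consider a conflict switch $\{u,v\}$ with control $(y,z)$. By Steps 1 and 4, $\pi(y)$ and $\pi(z)$ have opposite signs, and both exceed $\pi(u)$ and $\pi(v)$ in absolute value.

If the control is off, the path of the probe is $\sigma,u,v,\tau$. If it is on, that path runs through the control, and the next path goes from $v$ to $u$. No earlier path, except possibly $P_1$, contains the switch, because a major switch serves as a control only for minor switches, which are listed later. Thus every conflict switch not on $P_1$ is set in the direction of its favored link.

*Step 6 (the next route).* Let $P_1=R_p(\xi)$, or put $p=0$ if $P_1=e_1$. For each of the three values of $p$, the table shows that every major switch of track $p+1$ favors the link of track $p+1$.

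Let $\eta_j=1$ if the control on the link $I_{j,0}$ of track $p+1$ is on, and let $\eta_j=0$ otherwise. By Step 5, this control is on exactly when $P_1$ contains $O_{j,1}$. So $\eta=F(\xi)$ if $P_1$ is a route, and $\eta=0$ if $P_1=e_1$. In track $p+1$, a minor switch on $I_{j,b}$ favors the input link exactly when $\eta_j=b$.

Consider $R'=R_{p+1}(\eta)$. All its conflict switches favor it. None of them lies on $P_1$, since its input links agree with the output links of $P_1$, if any, and its output links conflict only with track $p+2$. So they are all set in the direction of $R'$. The only arcs of $R'$ that can have negative reduced cost are gate arcs and one clock arc, the latter with reduced cost $-8$. Also,

$$\pi(t)=c(R')-\sum_{e\in R'}\bar c_e .$$

If $P_1=e_1$, then $\eta_1=0$ and the only gate arc of $R'$ is $(g_1,t)$, with reduced cost $-4G$. This gives $5G\le(G-9)+8+4G$, which is false. So $P_1$ is a route, and the gate arcs of $R'$ are basic by Step 3. Therefore $9\phi(\xi)\le9\phi(F(\xi))+8$. Since $\phi$ is integral, $\xi$ is terminal. ∎

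We next show that no entering rule can skip ahead.

**LEMMA 3.** *In any sequence of degenerate pivots from $T_0$ under the lexicographic rule, $P_1$ is always $e_1$ or a route.*

(a) *The first route that occurs has $\xi_1=0$.*

(b) *If $P_1$ changes from $R_p(\xi)$, it becomes a route $R_{p'}(\xi')$ with $\phi(\xi')<\phi(\xi)$, and either $\xi'=F(\xi)$ or $\xi=F(\xi')$.*

*Proof.* By (L) and (M), $P_1$ is directed and becomes shorter whenever it changes. Lemma 1(c) then gives the first assertion and the inequality in (b).

Let $e$ enter $T$ in a degenerate pivot. Then $T+e$ cannot contain both arcs of a switch, for its only cycle would be directed. The old and the new $P_1$ both lie in $T+e$, so no link of one conflicts with a link of the other.

If $p'=p$, then $\xi'_j\ne\xi_j$ for some $j$, and $(j,\xi|W_j)$ conflicts with $I_{j,\xi'_j}$. So this case does not occur. If $p'=p+1$, the major conflicts force $\xi'=F(\xi)$. If $p'=p-1$, they force $\xi=F(\xi')$. This proves (b).

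For (a), we show that $e_3$ and $e_4$ remain basic as long as $e_1$ does. Suppose that $T$ contains all three, and set $\pi(s)=0$. By (M), $c(P_2)\le-2G$. By (L), only $e_1$ can be backward in $P_2$.

If $P_2$ is directed, it equals $e_2$ by Lemma 1(a). Otherwise it consists of $e_1$ backward, followed by a directed path from $s$ to $g_1$ of length at most $3G$. That path has no extra arc and avoids $\sigma_0$. It also avoids $g_2$, which it could leave only by the nonbasic arc $(g_2,g_1)$.

In both cases $S=P_1\cup\dots\cup P_4$ is a subtree without extra arcs, in which $\sigma_0$ and $g_2$ are leaves. Every node of $S$ except $\sigma_0$ is reached from $s$ by a directed path in $S$. Moreover,

$$\pi(\sigma_0)=5G,\qquad \pi(g_2)=5G+c(P_2)-G\le2G .$$

Suppose that $e_3$ or $e_4$ leaves in the next pivot. Tree arcs outside $S$ have perturbed value $O(\varepsilon^5)$, less than the values of $e_3$ and $e_4$. So none of them is backward on the pivot cycle. The cycle thus consists of a path in $S$ and a directed path $R$ that meets $S$ only at its ends. As the cycle has negative length, $R$ has no arc of length $M$.

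If $R$ started at $\sigma_0$, it would be the arc $(\sigma_0,g_2)$, whose reduced cost is at least $3G$. So $R$ does not start there, and $e_3$ is not backward. Hence $e_4$ leaves, and $R$ ends at $g_2$.

Precede $R$ by the directed path in $S$ from $s$ to its first node. The result is a simple directed path from $s$ to $g_2$ that avoids $e_4$ and has length $\pi(g_2)+\bar c_e<2G$. By Lemma 1(a), it follows a track and ends with $I_{1,1}$. Its length is then at least $3G$, a contradiction.

Thus $e_4=(g_1,g_2)$ is basic just before $e_1$ leaves. The new route cannot contain $(g_2,g_1)$, so it has $\xi_1=0$. ∎

The main result follows by letting $F$ count.

**THEOREM 1.** *For every $r\ge1$ there is an $n\times n$ assignment problem with $n=O(r)$ and $O(r)$-bit integer costs, together with an A-P basis $T_0$ and an order of its arcs, that has the following property. Under the lexicographic rule, every sequence of degenerate pivots from $T_0$ to a degenerate-pivot-free basis has more than $2^r$ pivots.*

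*Proof.* A state consists of a flag $f=\xi_1$, digits $d_0,\dots,d_r$, and carries $\kappa_0,\dots,\kappa_r$. Define $F$ by

$$f'=1,\qquad \kappa_0'=f,\qquad d_r'=f\cdot(d_r\vee\kappa_r),$$

$$d_j'=f\cdot(d_j\oplus\kappa_j),\qquad \kappa_{j+1}'=f\,d_j\kappa_j\qquad(0\le j<r).$$

Let the terms of $\phi$ belonging to $f$, $d_j$ and $\kappa_j$ be $1-f$, $2^j(1-fd_j)$ and $2^j(1-f\kappa_j)$. Windows of size at most four suffice, and $G=O(2^r)$. The function $\phi$ is a constant minus

$$V(\xi)=f\cdot\Big(1+\sum_{j=0}^r2^j(d_j+\kappa_j)\Big).$$

We have $V(F(\xi))=V(\xi)+1$ unless $f=d_r=\kappa_r=1$. In that exceptional case both values exceed $2^r$.

Suppose that $V(\xi)\le2^r$. Then $\xi$ is not terminal, and every $\xi'$ with $F(\xi')=\xi$ has $V(\xi')=V(\xi)-1$. By Lemma 3(b), a change of route from $\xi$ therefore raises $V$ by exactly one. The first route has $V=0$ by Lemma 3(a), and the last has $V>2^r$ by Lemma 2. ∎

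If the arcs of the same $T_0$ are listed from the root outward, Hung's rule needs at most $(n-1)^2$ degenerate pivots at $x^0$. His method then solves the whole problem in $O(r^4)$ pivots. Note also that $x^0$ is easy to leave: at $T_0$ the arc $(g_1,t)$ has reduced cost $-4G$ and gives a nondegenerate pivot.

The same construction limits algorithms that do not pivot at all.

**THEOREM 2.** *Given an assignment problem and an ordered basis $T_0$ for $x^0$, it is PLS-complete to find a lexicographically feasible, degenerate-pivot-free basis for $x^0$. This holds even if $T_0$ is required to be an A-P basis.*

*Proof.* Take the trees satisfying (L) as solutions, $T_0$ as the initial solution, and degenerate pivots as moves. Let $B=2n\max|c_{ij}|+2$. By (M), the integer $\sum_kB^{n-k}c(P_k)$ decreases with every move. So the problem is in PLS.

Elsässer and Tscheuschner [2011] proved that the following problem is PLS-complete: in a graph of maximum degree five with nonnegative integer edge weights, find a cut whose weight cannot be increased by moving one vertex.

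Let $\xi$ encode a cut, and call a vertex unhappy if moving it increases the weight. Let $F$ move every unhappy vertex that has no unhappy neighbor of smaller index. Let $\phi_i$ be the weight of the uncut edges at $i$. Both $F_i$ and $\phi_i$ depend only on the at most 26 vertices within distance two of $i$.

The moved vertices are pairwise nonadjacent, and at least one moves if any vertex is unhappy. So the terminal states are exactly the locally optimal cuts. The construction of Section 2 takes polynomial time, and by Lemma 2 every solution displays such a cut on its path $P_1$. ∎

One more variable makes the lexicographic condition unnecessary. Let $A$ be the constraint matrix of the assignment problem, with its redundant row removed. In a general linear program, call a basis degenerate-pivot-free if every variable with negative reduced cost gives a nondegenerate pivot.

**THEOREM 3.** *Consider linear programs with rational data $c,q,\Lambda$ of the form*

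$$\text{Minimize } cx+cx'-\Lambda\theta\quad\text{s.t.}\quad Ax-\theta q=\mathbf 1,\quad Ax'-\theta q=\mathbf 1,\quad x,x'\ge0,\quad 0\le\theta\le1 .$$

*It is PLS-hard to find any degenerate-pivot-free basis for the extreme point $(x^0,x^0,0)$.*

*Proof.* Take an instance of Theorem 2 and put $q=\sum_k2^{-k}A_{e_k}$, where $A_e$ is the column of arc $e$. The sign of a finite sum $\sum\pm2^{-k}$ with distinct exponents is that of its largest term. So (L) describes feasibility for $\varepsilon=1/2$ as well.

A basis for the extreme point contains both diagonals, the slack of $\theta\le1$, and $2n-2$ further variables. At most $n-1$ of these come from each copy, and at most one is $\theta$. So one copy contributes a spanning tree $T$.

For each nonbasic variable $j$, let $\delta^j$ be the change in the basic solution per unit increase of $j$. By Cramer's rule, we can fix $\Lambda$ with polynomially many bits so that, for every basis, each $\delta^j$ that increases $\theta$ has negative cost.

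Suppose that the basis is degenerate-pivot-free. If $j$ is an arc of the copy containing $T$, then $\delta^j$ is its pivot cycle in $T$ and leaves $\theta$ fixed. Hence $T$ is degenerate-pivot-free.

The direction that raises $\theta$ by 1 and each $e_k$ by $2^{-k}$ in both copies is feasible. It is therefore a nonnegative combination of the $\delta^j$, and some $\delta^j$ increases $\theta$. This $j$ is not an arc of the copy containing $T$. So the entries of $\delta^j$ on $T$ are a positive multiple of the perturbed values of $T$ for $\varepsilon=1/2$. Since $\delta^j$ has negative cost, these entries are nonnegative. Thus $T$ satisfies (L) and solves the instance of Theorem 2. ∎

## 4. CONCLUSION

Alternating path bases do more in Hung's method than prevent cycling: they make degenerate-pivot-free bases easy to reach. Under another lexicographic order, the same strategy can be exponential for every entering rule. With one side variable, no choice of entering and leaving rules carries it out in polynomial time, unless every problem in PLS can be solved in polynomial time.

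Our examples use an order chosen for the purpose and costs of exponential magnitude. We do not know whether Theorem 1 holds for a random order or for polynomially bounded costs. We also leave open whether a degenerate-pivot-free basis, with no lexicographic condition, can be found in polynomial time for every totally unimodular program.
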